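\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wto}{\rightsquigarrow}

\title{Independent stages in two-stage testing for interactions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for pairwise interactions among many covariates is often carried out in two stages: the covariates are screened with marginal regression models, and only the surviving pairs are tested. If the stages are independent, it suffices to correct for the surviving pairs. For generalized linear models with a canonical link, the theory rests on the main theorem of Jonker, van Schijndel and Cator (2024), which goes back to Dai et al (2012). It says that the maximum likelihood estimator in a possibly misspecified submodel is asymptotically independent of the estimator of the additional parameters in the true model. The earlier proofs expand both estimators and calculate their joint covariance matrix. In this paper we give a short, self-contained proof in which the misspecified estimator is never expanded. It is enough that this estimator is a Lipschitz function of its sufficient statistic, and that follows from concavity. The proof needs fewer regularity conditions than the earlier ones and also covers screening with a convex penalty.

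\medskip\noindent
\textbf{Keywords:} asymptotic independence, FWER, generalized linear model, misspecification, sufficiency
\end{abstract}

\section{Introduction}
Consider an outcome $Y$ and a long vector of covariates $X=(x_1,\ldots,x_p)^t$, observed for $n$ independent individuals. We would like to know which pairs of covariates interact in their effect on $Y$. In a genome-wide association study there are so many pairs that a Bonferroni correction for all of them leaves little power.

Kooperberg and LeBlanc (2008) therefore proposed to select covariates by their marginal association with $Y$, and to test for interactions only among those selected. Variants have been studied by Wang et al (2022) and Duan et al (2022), among others. Since both stages use the same data, their independence has to be proved. The basic fact concerns two nested generalized linear models (GLMs) with a canonical link, of which the larger is true: the estimator in the smaller model is asymptotically independent of the estimator of the parameters that occur only in the larger one. Dai et al (2012) proved this for regression coefficients. Jonker et al (2024, Theorem 1) proved it for exponential families with a vector-valued sufficient statistic, which allows for nuisance parameters. Their version is the one proved here.

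The difficulty is that the smaller model is in general misspecified. Dai et al (2012), whose proof is the shortest earlier one that we know, combine the estimating equations of the two fits. They rely on the asymptotic theory for misspecified likelihoods (see White (1982)) and check that a block of the sandwich covariance matrix vanishes. Jonker et al (2024) obtain consistency from an argmax theorem, expand both log likelihoods, calculate the joint covariance matrix of the two scores, and conclude with identities for projection matrices. In both proofs the asymptotic behavior of the misspecified estimator is determined first, and its details then drop out of the answer.

We show that this part can be skipped. Given the covariates, the estimator in the smaller model is a function of the sufficient statistic of that model. By the classical theory for the \emph{true} model, this statistic is asymptotically independent of the additional estimators. By concavity the function is Lipschitz, so the independence carries over. For the misspecified model we thus need no expansion, no limit of the Hessian, no central limit theorem and no covariance calculation. Existence and consistency of both estimators come from the same Lipschitz inequality.

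The ingredients are known. The Gaussian independence that we use is the orthogonality of mean and canonical parameters in an exponential family (Barndorff-Nielsen (1978)). Independence by sufficiency goes back to Basu (1955), and was applied to screening in normal models by Bourgon et al (2010). The Lipschitz inequality is standard in convex analysis (Rockafellar and Wets (1998), Chapter 12). Our treatment of the true model follows Fahrmeir and Kaufmann (1985), and Hjort and Pollard (1993) explain how convexity can replace a separate consistency proof. Our contribution is to combine these ideas so that the limit theory for the misspecified model is no longer needed.

Section \ref{sec:procedure} describes the procedure and states the theorem and its consequences. Section \ref{sec:discussion} discusses the scope of the argument. The proofs are in two appendices.

\section{Two-stage testing procedure}
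\label{sec:procedure}

\subsection{The two stages}
Let $x_1=1$, let $x_2$ be a covariate that is adjusted for in every model, and call $x_3,\ldots,x_p$ the markers. The canonical link function is denoted by $h$.

\medskip\noindent
\textbf{Stage 1, screening.} For each marker $x_k$, fit
\begin{align}
h\big(\EE(Y|X)\big)=\beta_{1,1}+\beta_{1,2}x_2+\beta_{1,k}x_k. \label{screen}
\end{align}
The marker is retained if the Wald statistic $T_k^{S_1}$ for $\beta_{1,k}=0$ is significant at a chosen level $\alpha_1$.

\medskip\noindent
\textbf{Stage 2, verification.} For each of the $K_1$ pairs of retained markers, fit
\begin{align}
h\big(\EE(Y|X)\big)=\beta_{2,1}+\beta_{2,2}x_2+\beta_{2,k}x_k+\beta_{2,\ell}x_\ell+\beta_{2,k\ell}x_kx_\ell. \label{verify}
\end{align}
An interaction is reported if the Wald statistic $T_{k\ell}^{S_2}$ for $\beta_{2,k\ell}=0$ is significant at level $\alpha/K_1$.

\subsection{Independent stages}
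The bounded Lipschitz distance between two probability distributions on $\RR^m$ is
\[
d_{BL}(P,Q)=\sup_F\Big|\int F\,{\rm d}P-\int F\,{\rm d}Q\Big|,
\]
where $F$ ranges over the functions that are bounded by 1 and have Lipschitz constant at most 1. Convergence in distribution, written $\wto$, is equivalent to convergence in $d_{BL}$ (Dudley (2002), Theorem 11.3.3).

Two sequences of random vectors are \emph{asymptotically independent} if the distance between their joint distribution and the product of their marginal distributions tends to zero (see Davydov and Novikov (2019)). If each sequence has a limit distribution, this says precisely that they converge jointly to a pair of independent vectors.

\subsection{Pairwise independence between stages}
Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$. Model $M_2$ consists of the conditional densities
\begin{align}
f_\theta(y|X)=g(y)\exp\big(V(y)^tZ\theta-A(Z\theta)\big),\qquad \theta\in\RR^{q_2}, \label{family}
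\end{align}
where the matrix $Z$ is a function of $X$. The normalizing function $A$ is convex. It is smooth on the interior $\mathcal N$ of the set where it is finite, and there its gradient $DA$ (a column vector) and its Hessian $D^2A$ are the mean and the covariance matrix of $V(Y)$. We may assume that $D^2A$ is positive definite; otherwise, express $V(Y)$ in coordinates of the smallest affine subspace that carries it.

Model $M_1$ restricts $\theta$ to a linear subspace of dimension $q_1$. After an orthogonal change of coordinates, this subspace is spanned by the first $q_1$ unit vectors. For $v\in\RR^{q_2}$, write $v^\parallel$ for the first $q_1$ coordinates and $v^\perp$ for the others, so that $v^\perp$ represents the projection of $v$ orthogonal to $M_1$. For $j=1,2$, model $M_j$ is then of the form (\ref{family}) with $Z$ replaced by its first $q_j$ columns, denoted by $Z^{(j)}$.

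Let $\hat\theta_j\in\RR^{q_j}$ be the maximum likelihood estimator in $M_j$, defined arbitrarily if it does not exist, and let $\theta_j^0$ maximize the expected log likelihood of $M_j$. Model $M_2$ is assumed to be true, so $\theta_2^0$ is the true parameter. We use the following regularity conditions.
\begin{itemize}
\item[(C1)] For $j=1,2$, the point $\theta_j^0$ is an interior stationary point. That is, the parameter space contains a closed ball $B_j$ centered at $\theta_j^0$ with $Z^{(j)}B_j\subset\mathcal N$ almost surely, and the score $(Z^{(j)})^t\{V(Y)-DA(Z^{(j)}\theta_j^0)\}$ has mean zero.
\item[(C2)] With $J(X,\theta)=Z^tD^2A(Z\theta)Z$, the Fisher information $I=\EE J(X,\theta_2^0)$ of the true model is nonsingular, and $\EE\sup_{\theta\in B_2}\|J(X,\theta)\|<\infty$.
\end{itemize}
Jonker et al (2024) leave their regularity conditions implicit. Their proof uses (C1) and, for both models, an invertible information matrix, a score with finite variance, and a Taylor expansion with cubic remainder. The bound in (C2) is weaker than the usual bound on third derivatives that justifies such a remainder. In the logistic, Poisson and linear models, (C1) and (C2) hold whenever the regressors are bounded and not collinear.

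\begin{theorem}
\label{main}
Let $M_1$ be nested in the true model $M_2$, and assume (C1) and (C2). Then $\sqrt n(\hat\theta_1-\theta_1^0)$ and $\sqrt n(\hat\theta_2-\theta_2^0)^\perp$ are asymptotically independent.
\end{theorem}

The proof is in Appendix A. Under their further conditions on $M_1$, the earlier proofs also show that the joint limit is normal. This follows from Theorem \ref{main} as well; see the remark after its proof.

To apply the theorem to the two stages, let $M_1$ be (\ref{screen}) and let $M_2$ be (\ref{verify}). In the logistic and Poisson models, $\theta_j$ is the vector $\beta_j$ of regression coefficients. In the normal linear model the estimated coefficients are the same whether or not the error variance is known. We may therefore fix it at its true value $\sigma^2$ and take $V(y)=y/\sigma^2$ and $A(\eta)=\eta^2/(2\sigma^2)$, so that again $\theta_j=\beta_j$. This gives the following result.

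\begin{result}[\textbf{Pairwise independence of the estimated effects}]
Suppose that (\ref{verify}) is a true logistic, Poisson or normal linear model, the last with known or unknown variance, and that (C1) and (C2) hold. Then $\sqrt n(\hat\beta_1-\beta_1^0)$ is asymptotically independent of $\sqrt n(\hat\beta_{2,\ell}-\beta_{2,\ell}^0,\ \hat\beta_{2,k\ell}-\beta_{2,k\ell}^0)$.
\end{result}

Because $\hat\theta_1$ is not expanded, the screening criterion need not be smooth. The next result is also proved in Appendix A.

\begin{result}[\textbf{Penalized screening}]
\label{penalty}
Let $\rho_n:\RR^{q_1}\to\RR$ be nonrandom convex functions that have subgradients $r_n\to0$ at $\theta_1^0$. Theorem \ref{main} remains true if $\hat\theta_1$ maximizes the average log likelihood of $M_1$ minus $\rho_n$. This includes the lasso and ridge penalties $\lambda_n\|\theta\|_1$ and $\lambda_n\|\theta\|^2$, for any nonnegative $\lambda_n\to0$.
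\end{result}

\subsection{Complete independence between stages}
The level $\alpha/K_1$ depends on all screening statistics. For the family wise error rate (FWER) we therefore need complete independence: each $T_{k\ell}^{S_2}$ should be asymptotically independent of the whole vector of screening statistics. Jonker et al (2024) obtain this under the full null hypothesis, for independent markers. For completeness, Appendix B gives a short derivation.

\begin{result}[\textbf{Complete independence and FWER control}]
\label{fwer}
Let $p$ be fixed, and let $Y|X$ follow a logistic, Poisson or normal linear model that involves only $x_1$ and $x_2$. Suppose that $x_2,x_3,\ldots,x_p$ are mutually independent, that the markers have mean zero, and that (C2) holds with each of the models (\ref{screen}) and (\ref{verify}) in the role of $M_2$. Then the statistics $T_k^{S_1}$ $(3\le k\le p)$ and $T_{k\ell}^{S_2}$ $(3\le k<\ell\le p)$ converge jointly to independent standard normal variables, and the limit of the FWER is at most $\alpha$.
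\end{result}

\section{Discussion}
\label{sec:discussion}
Once a joint expansion of the two estimators is granted, the matrix calculation of Dai et al (2012) is short. The work lies in that expansion, and we have replaced its misspecified half by one inequality. The proof accordingly applies in cases where the earlier ones cannot start. A lasso estimator need not be asymptotically linear, and Wang et al (2022) name the nonsmooth penalty as the obstacle to proving independence in their (non-nested) setting. Even without a penalty, the sandwich matrix need not exist. For example, let $x$ be standard exponential, let $Y|x$ be Poisson with mean $e^{2x/3}$, let $M_2$ be the log-linear model in $x$, and let $M_1$ contain only an intercept. Then (C1) and (C2) hold, but the score $Y-3$ of $M_1$ has infinite variance.

Sufficiency alone would not prove the theorem. If $Y$ is binary and $M_1$ contains a continuously distributed covariate, then the covariates and the sufficient statistic of $M_1$ almost surely determine all outcomes, and hence $\hat\theta_2$. Some continuity, uniform in $n$, is needed, and concavity provides it.

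We claim no simplification for the Cox model, which Jonker et al (2024) treat in a separate theorem under the full null hypothesis. The normalizing term of the partial likelihood depends on the outcomes through the risk sets, so conditioning on the covariates does not make it deterministic. As in their paper, our limits are taken with the dimensions fixed, and the FWER is controlled in the weak sense.

\appendix
\bigskip\noindent
Outline of the appendix:
\begin{itemize}
\item[-] Appendix A: Pairwise independence in GLMs
\item[-] Appendix B: Complete independence and FWER control
\end{itemize}

\section*{Appendix A: Pairwise independence in GLMs}

\noindent
\textbf{Theorem \ref{main}.} \emph{Let $M_1$ be nested in the true model $M_2$, and assume (C1) and (C2). Then $G_n=\sqrt n(\hat\theta_1-\theta_1^0)$ and $H_n=\sqrt n(\hat\theta_2-\theta_2^0)^\perp$ are asymptotically independent.}

\begin{proof}
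Up to a term that is free of $\theta$, the average log likelihood of $M_j$ is $\theta^tU_{j,n}-A_{j,n}(\theta)$, where
\[
U_{j,n}=\frac1n\sum_{i=1}^n (Z_i^{(j)})^tV(Y_i),\qquad A_{j,n}(\theta)=\frac1n\sum_{i=1}^nA(Z_i^{(j)}\theta).
\]
The convex function $A_{j,n}$ depends only on the covariates, and $U_{1,n}=U_{2,n}^\parallel$.

\medskip\noindent
\emph{Step 1: each estimator is a Lipschitz function of its sufficient statistic.}
Fix $j$ and drop it from the notation. Since $B$ is compact, the eigenvalues of $D^2A(Z\theta)$, $\theta\in B$, have a lower bound $w(X)>0$. Decrease it so that $w(X)\|Z\|^2\le1$. In the ordering of symmetric matrices, for all $\theta\in B$,
\[
D^2A_n(\theta)\ \succeq\ \frac1n\sum_{i=1}^n w(X_i)Z_i^tZ_i\ \longrightarrow\ \EE\, w(X)Z^tZ\qquad\text{a.s.}
\]
The limit is positive definite, because a vector $v\neq0$ with $Zv=0$ a.s.\ would make $I$ singular. So there is a constant $c>0$ such that, almost surely, $D^2A_n\succeq c\,\Id$ on $B$ for all large $n$.

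For such $n$, let $\phi_n(u)$ be the maximizer of $\theta^tu-A_n(\theta)$ over $B$. If $\theta=\phi_n(u)$ and $\tilde\theta=\phi_n(\tilde u)$, then by strong concavity
\begin{align}
\{\theta^tu-A_n(\theta)\}-\{\tilde\theta^tu-A_n(\tilde\theta)\}\ \ge\ \tfrac c2\|\theta-\tilde\theta\|^2. \label{growth}
\end{align}
Add the same inequality with $(\theta,u)$ and $(\tilde\theta,\tilde u)$ exchanged. The function $A_n$ cancels, leaving $(\theta-\tilde\theta)^t(u-\tilde u)\ge c\|\theta-\tilde\theta\|^2$. Hence
\begin{align}
\|\phi_n(u)-\phi_n(\tilde u)\|\le\|u-\tilde u\|/c. \label{lip}
\end{align}
Take $u=U_n$ and $\tilde u=DA_n(\theta^0)$. Then $\phi_n(\tilde u)=\theta^0$, and $u-\tilde u$ is the average score at $\theta^0$, which tends to zero a.s.\ by (C1). So $\phi_n(U_n)\to\theta^0$. In particular $\phi_n(U_n)$ is eventually interior to $B$, and by concavity it is then the unique global maximizer. Thus, almost surely,
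\begin{align}
\hat\theta_j=\phi_{j,n}(U_{j,n})\ \text{ for all large } n,\qquad\text{and}\qquad\hat\theta_j\to\theta_j^0. \label{cons}
\end{align}

\medskip\noindent
\emph{Step 2: the classical limit in the true model.}
Almost surely,
\begin{align}
D^2A_{2,n}(\theta_n)\to I\quad\text{for every sequence }\theta_n\to\theta_2^0. \label{hess}
\end{align}
To see this, apply the strong law to $J(X,\theta_2^0)$ and, for large integers $m$, to $\sup_{\|\theta-\theta_2^0\|\le1/m}\|J(X,\theta)-J(X,\theta_2^0)\|$. The mean of this supremum tends to zero as $m\to\infty$, by (C2) and dominated convergence.

Now condition on the sequence of covariates. For almost every such sequence, (\ref{hess}) and the conclusions of Step 1 hold with conditional probability one. Put $\mu_n=DA_{2,n}(\theta_2^0)$ and $W_n=\sqrt n(U_{2,n}-\mu_n)$. Since the densities (\ref{family}) integrate to one, for every $s\in\RR^{q_2}$ and large $n$,
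\[
\log\EE\big(e^{s^tW_n}\,\big|\,X_1,X_2,\ldots\big)
=n\Big\{A_{2,n}\Big(\theta_2^0+\frac{s}{\sqrt n}\Big)-A_{2,n}(\theta_2^0)-\frac{s^t\mu_n}{\sqrt n}\Big\}.
\]
By (\ref{hess}) this tends to $\frac12s^tIs$, so $W_n\wto W\sim N(0,I)$. The likelihood equation $U_{2,n}=DA_{2,n}(\hat\theta_2)$, with (\ref{cons}) and (\ref{hess}), gives
\begin{align}
W_n=\sqrt n\,\{DA_{2,n}(\hat\theta_2)-DA_{2,n}(\theta_2^0)\}=(I+o(1))\,\sqrt n(\hat\theta_2-\theta_2^0). \label{lin}
\end{align}
Hence $(W_n^\parallel,H_n)\wto(W^\parallel,H)$ given the covariates, where $H=(I^{-1}W)^\perp$. The matrix $\Cov(W,I^{-1}W)$ is the identity, so its off-diagonal block $\Cov(W^\parallel,H)$ is zero. The jointly normal vectors $W^\parallel$ and $H$ are therefore independent.

\medskip\noindent
\emph{Step 3: Lipschitz maps preserve the independence.}
Let $H_n'$ have the unconditional distribution of $H_n$ and be independent of all data. The distribution of $H$ does not depend on the covariates, so $H_n'\wto H$. Given the covariates, $(W_n^\parallel,H_n)$ and $(W_n^\parallel,H_n')$ thus have the same limit, and the $d_{BL}$ distance between their distributions tends to zero. By (\ref{cons}), with conditional probability tending to one, $G_n$ is the image of $W_n^\parallel$ under the map
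\[
v\ \mapsto\ \sqrt n\,\big\{\phi_{1,n}\big(\mu_n^\parallel+v/\sqrt n\big)-\theta_1^0\big\}.
\]
This map depends only on the covariates and is $1/c$-Lipschitz by (\ref{lip}). Applying it to the first component of each pair increases their distance by at most a factor $\max(1,1/c)$. So the distance between the conditional distributions of $(G_n,H_n)$ and $(G_n,H_n')$ tends to zero a.s. The distance between the unconditional distributions is at most the mean of the conditional one, and tends to zero by bounded convergence.
\end{proof}

\noindent
\textbf{Remark (the normal limit).}
Suppose in addition that $M_1$ satisfies the analogue of (C2) at $\theta_1^0$, with matrix $I_1$, and that its score has a finite covariance matrix $\Sigma_1$. Then (\ref{hess}) and (\ref{lin}) hold for $M_1$ by the same reasoning, and the ordinary central limit theorem gives $G_n\wto N(0,I_1^{-1}\Sigma_1I_1^{-1})$. Since $H_n\wto H$, Theorem \ref{main} shows that $(G_n,H_n)$ converges to a pair of independent normal vectors.

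\begin{proof}[Proof of Result \ref{penalty}]
Define $\phi_{1,n}$ with $A_{1,n}+\rho_n$ in place of $A_{1,n}$. Subtracting a convex function preserves strong concavity, so (\ref{growth}) and (\ref{lip}) still hold. Taking $\tilde u=DA_{1,n}(\theta_1^0)+r_n$ gives $\phi_{1,n}(\tilde u)=\theta_1^0$ and $U_{1,n}-\tilde u\to0$ a.s., so (\ref{cons}) holds too. Steps 2 and 3 are unchanged.
\end{proof}

\section*{Appendix B: Complete independence and FWER control}

\begin{proof}[Proof of Result \ref{fwer}]
Let $\varepsilon=V(Y)-\EE(V(Y)|X)$. Its conditional variance is a function $\tau(x_2)$ of $x_2$ alone. By a \emph{term} we mean a marker or a product of two different markers. If $a$ and $b$ are different terms, some marker occurs exactly once in the product $ab$. That marker has mean zero and is independent of the other factors. The same applies to $a$ itself, so
\begin{align}
\EE\,\tau(x_2)ab=0,\qquad \EE\,\tau(x_2)a=\EE\,\tau(x_2)x_2a=0. \label{orth}
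\end{align}
These expectations exist by (C2) and the Cauchy--Schwarz inequality. In every fitted model the information matrix is therefore block diagonal, with a $1\times1$ block $\EE\,\tau(x_2)a^2$ for each of its terms $a$.

Under the full null hypothesis every fitted model is true, so (\ref{hess}) and (\ref{lin}) apply to each of them. In the linear model the residual variance is moreover consistent for $\sigma^2$. The Wald statistic of the term $a$ thus equals
\[
\frac1{\sqrt n}\sum_{i=1}^n\frac{a_i\varepsilon_i}{(\EE\,\tau(x_2)a^2)^{1/2}}+o_p(1).
\]
The summands have mean zero and variance one, and by (\ref{orth}) they are uncorrelated for different terms. The multivariate central limit theorem gives the first claim.

The procedure reports an interaction when the vector of all Wald statistics lies in a fixed set whose boundary is contained in finitely many hyperplanes. The FWER therefore converges to the probability of this set under the limit distribution. Under that distribution, condition on the screening statistics. If $K_1=0$, nothing is reported. Otherwise each of the $K_1$ tests rejects with probability $\alpha/K_1$, so the probability of any rejection is at most $\alpha$.
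\end{proof}

\end{document}
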